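# Rescaling a Matrix Positive Definite in Time Nearly Linear in the Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M$ be an $n\times n$ integer matrix with positive diagonal and entries at most $2^b$ in absolute value. We give a deterministic algorithm which decides whether $DM$ is positive definite for some positive diagonal $D$, and finds $D$ if it exists. If the margin $\rho$ of $M$, defined below, is nonzero, the algorithm uses $\tilde O(n^{3.63}(b+L))$ bit operations, where $L=\log_2(2+1/|\rho|)$. The earlier bounds known to us are quadratic or worse in $L$, or exponential in $n$. The algorithm also stops when $\rho=0$, the case left open by Hu's convergence theorems. In every case it uses at most $n^{n/2}2^{O(n)}\tilde O(b)$ bit operations.

## 1. Introduction

How much work does it take to find a positive diagonal $D$ with $DM$ positive definite, or to show that there is none? Barker, Berman and Plemmons [1] characterized the matrices which admit such a $D$. Hu [2] gave a column generation algorithm, and proved it finite unless $M$ can be rescaled positive semidefinite but not positive definite. No bound on the number of iterations was given.

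The problem is a linear matrix inequality, so later methods for semidefinite programming apply. Their cost depends on the number $L$ of digits needed to resolve the margin of $M$. Cutting plane and interior point methods need $n^{O(1)}L$ arithmetic operations [3–6]. For constraints of low rank, as here, $\tilde O(n^{\omega+1/2}L)$ suffice (see [7]), where $\omega$ is the exponent of matrix multiplication. These methods work with numbers of about $L$ digits or more, so their bit bounds are at least quadratic in $L$; see [8] for an analysis in the Turing model.

The exact method of Porkolab and Khachiyan [9] handles every input in $n^{O(n)}\tilde O(b)$ bit operations, with an unspecified constant in the exponent. A bound of the same form serves as the exact test in the recent paper [10]. The exact method of [11] assumes generic data.

For integer $M$ with positive diagonal we prove two bounds.

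- If the margin is nonzero, $\tilde O(n^{\omega+1}b+n^{(\omega+5)/2}L)$ bit operations suffice (Theorem 3). We know of no earlier bound which is both polynomial in $n$ and nearly linear in $L$.
- Whatever the margin, $n^{n/2}2^{O(n)}\tilde O(b)$ bit operations suffice (Theorem 4).

Any $\omega>9/4$ may be used [12]. For $b=O(L)$, the first bound is then below $n^{\omega+1/2}L^2$ once $L>n^{0.88}$, and below even $n^2L^2$ once $L>n^{1.63}$. We claim no gain for small $L$.

The main idea is that the next $d$ steps of a suitable rescaling method depend only on about $d$ leading digits of the rescaled problem. We borrow this idea from the fast Euclidean algorithm of Lehmer, Knuth and Schönhage [13] and its extension to lattice reduction [14].

Section 2 collects notation and known facts. Section 3 states the algorithm and proves the bounds. Section 4 gives examples, and Section 5 treats general linear matrix inequalities.

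## 2. Notation and Preliminaries

Throughout, $n\ge2$, $b\ge1$, and $M$ is an integer matrix with $|m_{ij}|\le 2^b$. We assume $m_{ii}>0$, since otherwise no $D$ exists.

On symmetric matrices, $\langle X,Y\rangle=\operatorname{tr}XY$ and $\|\cdot\|$ is the Frobenius norm. Operator norms are written $\|\cdot\|_2$.

$D(y)$ is the diagonal matrix with diagonal $y$, and $A(y)=D(y)M+M^TD(y)=\sum_i y_iA_i$. Let $\mathcal A$ be the span of the $A_i$. The diagonal entries of $A(y)$ are $2m_{ii}y_i$, so
$$2\|y\|\le\|A(y)\|\le 2^{b+1}n\|y\|.\tag{1}$$
A symmetric $Y$ lies in $\mathcal A^\perp$ exactly when $MY$ has zero diagonal.

The *margin* of $M$ is
$$\rho=\max\{\lambda_{\min}(S):S\in\mathcal A,\ \operatorname{tr}S=n\}.$$
For $\rho\ne0$ put $L=\log_2(2+1/|\rho|)$.

Bit operations are counted on a random access machine with logarithmic cost, and $\tilde O$ hides powers of the logarithm of the bound. We fix $\omega\in(2,3]$ such that $n\times n$ integer matrices with $p$-digit entries can be multiplied in $\tilde O(n^\omega p)$ bit operations. The exponent of matrix multiplication is the same over $\mathbb C$ and $\mathbb Q$, so [12] allows any $\omega>9/4$.

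**Fact 1.** By semidefinite duality,
$$\rho=\min\{\theta: X\succeq0,\ \operatorname{tr}X=n,\ X-\theta I\in\mathcal A^\perp\}.$$

**Fact 2.** If $f$ is $\kappa$-Lipschitz on an interval containing the spectra of the symmetric matrices $X$ and $Y$, then $\|f(X)-f(Y)\|\le\kappa\|X-Y\|$.

**Fact 3.** Let $\Gamma\ge n$, and let $P$ be symmetric of order $n$ with $\|P\|_2\le\Gamma$. Cholesky factorization with $O(\log\Gamma)$ digits does each of the following in $\tilde O(n^3\log\Gamma)$ bit operations [15, Chapters 8 and 10].

(a) It gives a test which accepts if $\lambda_{\min}(P)\ge1/\Gamma$ and rejects if $\lambda_{\min}(P)\le-1/\Gamma$.

(b) If $P\succeq I/\Gamma$, it gives $P^{-1}$ to within $1/\Gamma$, and a matrix $R$ with $\|R^TPR-I\|_2\le1/\Gamma$.

A nonsymmetric $G$ is inverted through $G^{-1}=(G^TG)^{-1}G^T$.

**Fact 4.** Fix $a$. If $n^{-a}I\preceq P\preceq n^aI$, then $P^{1/2}$ can be found to within $n^{-a}$ in $\tilde O(n^3)$ bit operations.

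Indeed, start from $H_0=n^aI$ and iterate $H_{j+1}=(H_j+PH_j^{-1})/2$. The exact iterates lie between $P^{1/2}$ and $H_0$, and their error at least halves each time. Each of the $O(\log n)$ steps magnifies rounding errors by at most $n^{O(1)}$. Hence $O(\log^2n)$ digits suffice, if the computed iterates are symmetrized.

**Fact 5** (Barvinok, Pataki [16]). If the positive semidefinite solutions of $n$ linear equations form a nonempty compact set, then every linear function attains its minimum there at a matrix of rank at most $\sqrt{2n}$.

**Fact 6** (Siegel's lemma [17]). Consider $P$ homogeneous linear equations in $Q\ge2P$ unknowns, with integer coefficients at most $A\ge 1$ in absolute value. They have a nonzero integer solution with entries at most $QA$ in absolute value.

**Remark 1.**

(1) $M$ can be rescaled positive definite exactly when $\rho>0$. Hu's Condition 1, that no nonzero nonnegative diagonal $D$ makes $DM$ positive semidefinite, holds exactly when $\rho<0$. Thus Theorems 2 and 4 of [2] cover the case $\rho\neq0$.

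(2) If $\rho>0$, then $\mathcal A$ contains a $Y$ with $\operatorname{tr}Y=n$ and $Y\succeq2^{-L}I$. If $\rho<0$, then $\mathcal A^\perp$ contains such a $Y$, namely $(X-\rho I)/(1-\rho)$ for an optimal $X$ in Fact 1. Conversely, any positive definite matrix in $\mathcal A^\perp$ certifies that $\rho<0$.

## 3. The Algorithm and its Convergence

We begin by restating the problem as a search for a change of coordinates.

A *state* is a pair $\sigma=(\mathcal K,C)$, where $\mathcal K$ is an $n$-dimensional space of symmetric matrices and $C$ is symmetric. Write $\Pi$ and $\Pi^\perp$ for the orthogonal projections onto $\mathcal K$ and $\mathcal K^\perp$. For invertible $G$ and $\zeta>0$, define $\sigma\cdot(G,\zeta)=(\mathcal K',C')$ by $\mathcal K'=G^T\mathcal KG$ and
$$C'+\mathcal K'=\zeta\,G^T(C+\mathcal K)G,\qquad C'+\mathcal K'^\perp=\zeta\,G^{-1}(C+\mathcal K^\perp)G^{-T}.$$
Equivalently, for any $X\in C+\mathcal K^\perp$ and $S\in C+\mathcal K$,
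$$C'=\zeta\,\big[\Pi'(G^{-1}XG^{-T})+\Pi'^\perp(G^TSG)\big].\tag{2}$$
Applying $(G,\zeta)$ and then $(G',\zeta')$ is the same as applying $(GG',\zeta\zeta')$. The initial state is $\sigma_0=(\mathcal A,I)$.

**Theorem 1.** Suppose $\sigma_0\cdot(W,\tau)=(\mathcal K,C)$ with $C\succeq I/2$. Put $X=WCW^T$ and $S=W^{-T}CW^{-1}$. Then $S-\tau I\in\mathcal A$ and $X-\tau I\in\mathcal A^\perp$. If moreover $\rho\neq0$ and $\tau^2\le2^{-L}/(8n)$, then $S\succeq2\tau I$ when $\rho>0$, and $X\succeq2\tau I$ when $\rho<0$.

**Proof.** The first assertion is the definition of the action. Since $C\succeq C^{-1}/4$, we have $S\succeq X^{-1}/4$ and $X\succeq S^{-1}/4$.

Let $\rho>0$, and take $Y\in\mathcal A$ from Remark 1(2). Then $2^{-L}\operatorname{tr}X\le\langle X,Y\rangle=\tau n$. Hence $S\succeq 2^{-L}I/(4n\tau)\succeq2\tau I$. For $\rho<0$, exchange $X$ with $S$ and $\mathcal A$ with $\mathcal A^\perp$. □

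So we must make $\tau$ small while keeping $C$ away from singularity. Let $k=\lfloor n^{(\omega-2)/2}\rfloor$, so that $1\le k\le\sqrt n$. Let $\delta$ be the power of two in $(k/(8\sqrt n),\,k/(4\sqrt n)]$, and fix $\zeta=1-\delta$. Call a state *centered* if
$$\|C-I\|\le k\quad\text{and}\quad C\succeq I/2.$$
The state $\sigma_0$ is centered.

One step of the algorithm rests on the next lemma. It uses a variant of the Chen–Harker–Kanzow–Smale smoothing function and the Nesterov–Todd scaling [18]. First order iterations inside an interior point method appear in [19], and a fixed point equation for long steps in linear programming appears in [20].

Put $\eta=1/(20k^2)$ and
$$\varphi(z)=\frac1{10}+\Big(\frac{81}{100}+\frac{z^2}{1+\eta}\Big)^{1/2},\qquad \Phi(Z)=(\Pi^\perp-\Pi)\big(\varphi(Z)-C\big).$$
By Fact 2, $\Phi$ is a contraction with factor $(1+\eta)^{-1/2}$.

**Lemma 1.** Let $(\mathcal K,C)$ be centered and let $Z$ be the fixed point of $\Phi$. The commuting matrices $X=\varphi(Z)+Z$ and $S=\varphi(Z)-Z$ lie in $C+\mathcal K^\perp$ and $C+\mathcal K$, respectively. Their eigenvalues lie in $[1/(5n),5n]$. The matrix $V=(XS)^{1/2}$ satisfies $V\succeq I$ and $\|V-I\|\le k/2$.

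**Proof.** We have $X-C=2\Pi^\perp(\varphi(Z)-C)$ and $S-C=2\Pi(\varphi(Z)-C)$.

The function $g=\varphi-1$ is nonnegative and satisfies $z^2=(1+\eta)(g^2+9g/5)$. The map $\Pi^\perp-\Pi$ is an isometry, and $C-I\succeq-I/2$. Therefore
$$\|g(Z)\|^2+\tfrac95\operatorname{tr}g(Z)\le\|Z\|^2=\|g(Z)-(C-I)\|^2\le\|g(Z)\|^2+\operatorname{tr}g(Z)+k^2 .$$
Thus $\operatorname{tr}g(Z)\le5k^2/4$. At each eigenvalue $z$ of $Z$ it follows that $\eta(g+9/5)<1/5$, and so
$$v^2:=\varphi^2-z^2=1+g/5-\eta g(g+9/5)\in[1,\,1+g/5].$$
Hence $v\ge1$ and $(v-1)^2\le v^2-1\le g/5$. Summing over the eigenvalues gives $\|V-I\|^2\le k^2/4$.

Finally, the numbers $\varphi\pm z$ have product at least $1$ and sum $2\varphi\in(0,5k^2]$. So both lie in $[1/(5n),5n]$. □

States will never be computed exactly. Regard a list $B$ of $n$ symmetric matrices as a linear map on $\mathbb R^n$. An *$\varepsilon$-approximation* of $(\mathcal K,C)$ is a pair $(B,\tilde C)$ with dyadic entries such that $\|\tilde C-C\|\le\varepsilon$, and $\|B-B_*\|_2\le\varepsilon$ for some orthonormal basis $B_*$ of $\mathcal K$.

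For $\varepsilon\le1$ we have $\|BB^*-\Pi\|_2\le3\varepsilon$, where $B^*$ is the adjoint. Applying $BB^*$ takes $O(n^3)$ arithmetic operations. Cutting all entries after $O(\log(n/\varepsilon))$ digits adds at most $\varepsilon$ to the error, and we never read more digits than we need.

**Lemma 2.** There is a power of two $\Lambda=n^{O(1)}$, with $\Lambda\ge100n$, for which the following holds. From a $\Lambda^{-1}$-approximation of a centered state $\sigma$, one can compute in $\tilde O(k^2n^3)$ bit operations a dyadic matrix $G$ such that:

- the entries of $G$ have $O(\log n)$ digits;
- $\|G\|_2,\|G^{-1}\|_2\le\Lambda$;
- the exact state $\sigma\cdot(G,\zeta)$ is centered.

**Proof.** Take $Z,X,S,V$ from Lemma 1 and put $G_*=X^{1/4}S^{-1/4}$. Then $G_*^{-1}XG_*^{-T}=G_*^TSG_*=V$, and $G_*$ and its inverse have operator norm at most $\sqrt{5n}$.

Let $\varepsilon=1/\Lambda$. The exponents in $n^{O(1)}$ below do not depend on $\Lambda$.

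Iterate $\Phi$ from $0$. The exact iterates have norm at most $2\|Z\|=n^{O(1)}$. By Fact 4, each evaluation costs $\tilde O(n^3)$ and has error $n^{O(1)}\varepsilon$. The contraction factor is $1-\Omega(k^{-2})$, so $O(k^2\log n)$ iterations give $Z$ to within $n^{O(1)}\varepsilon$. By Facts 2–4 and the eigenvalue bounds of Lemma 1, we then obtain $G$ within $n^{O(1)}\varepsilon$ of $G_*$.

If $\Lambda$ exceeds a sufficiently large fixed power of $n$, the norm bounds on $G$ hold, and both $G^{-1}XG^{-T}$ and $G^TSG$ are within $1/8$ of $V$. By (2), $\|C'-\zeta V\|\le1/4$. Since $\|\zeta V-I\|\le k/2+\delta\sqrt n\le3k/4$ and $\zeta V\succeq\frac34I$, the new state is centered. □

The next lemma moves an approximation across many steps at once.

**Lemma 3.** Let $\sigma$ be centered, $\Gamma\ge100n$ and $\varepsilon\le\Gamma^{-9}$. Let $W$ and $\tau\in(0,1]$ be dyadic with $O(\log(1/\varepsilon))$ digits, and suppose $\|W\|_2,\|W^{-1}\|_2\le\Gamma$. From an $\varepsilon$-approximation of $\sigma$, one can compute a $\Gamma^8\varepsilon$-approximation of $\sigma\cdot(W,\tau)$ in $\tilde O(n^{\omega+1}\log(1/\varepsilon))$ bit operations.

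**Proof.** Let $F$ and $F_*$ arise from $B$ and $B_*$ by replacing each matrix $P$ in the list by $W^TPW$. Then $F_*$ is a basis of $\mathcal K'$ with singular values in $[\Gamma^{-2},\Gamma^2]$, and $\|F-F_*\|_2\le\Gamma^2\varepsilon$.

Compute $F$ and $F^*F$ exactly. By Fact 3(b), find $R$ with $\|R^TF^*FR-I\|_2\le\varepsilon$. The singular values of $F$ are at least $\Gamma^{-2}/2$, so $\|R\|_2\le3\Gamma^2$ and $\|FR-F_*R\|_2\le3\Gamma^4\varepsilon$.

The singular values of $F_*R$ are therefore within $4\Gamma^4\varepsilon$ of $1$. Its polar factor is an orthonormal basis of $\mathcal K'$ within $7\Gamma^4\varepsilon$ of $FR$. Rounding $FR$ gives $B'$ with error at most $8\Gamma^4\varepsilon$.

By (2), $C'=\tau[S'+\Pi'(X'-S')]$, where $X'=W^{-1}CW^{-T}$ and $S'=W^TCW$. These two matrices have norm at most $\Gamma^3$, and each can be computed with error $2\Gamma^2\varepsilon$. Using $B'B'^*$ for $\Pi'$ and rounding, we obtain $C'$ with error at most
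$$6\Gamma^2\varepsilon+(24\Gamma^4\varepsilon)(3\Gamma^3)+\varepsilon\le\Gamma^8\varepsilon .$$

Each of $F$, $F^*F$ and $FR$ takes $O(n)$ products of $n\times n$ matrices. The rest takes $O(n^3)$ operations. All numbers have $O(\log(1/\varepsilon))$ digits. □

By (1), the same orthonormalization applied to $(A_1,\dots,A_n)$ gives an $\varepsilon$-approximation of $\sigma_0$ in $\tilde O(n^{\omega+1}(b+\log(1/\varepsilon)))$ bit operations.

To recognize $\rho=0$ we need a lower bound on nonzero margins. Define
$$s=\lfloor\sqrt{2n}\rfloor,\quad p=ns+1,\quad r=n+1,\quad N=p+r,\quad E=6\cdot2^r\binom Nr,\quad T=2NE,$$
and $L^*=T\,(b+6+2\lceil\log_2n\rceil)$. Since $N\le r(s+1)$, we have $\binom Nr\le(e(s+1))^r$. Hence $L^*\le n^{n/2}2^{O(n)}b$.

**Theorem 2.** If $\rho\ne0$, then $L\le L^*$.

The proof combines Perron's counting argument for algebraic dependence with the factorization $X=UU^T$ of Burer and Monteiro. Related degree counts for generic semidefinite programs are in [11, 21]. Perturbation is used to bound polynomial minima in [22].

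**Proof.** Let $h(X,\theta)\in\mathbb R^r$ have components $\operatorname{tr}X-n$ and $\langle A_i,X-\theta I\rangle$ for $i=1,\dots,n$. Put
$$\varrho(\beta)=\min\{\theta:X\succeq0,\ h(X,\theta)=\beta\}.$$
Then $\varrho(0)=\rho$ by Fact 1.

The affine map $h$ is onto and $h(I,1)=0$. So for small $\beta$ the feasible sets are nonempty. They are compact and uniformly bounded, because the equations fix $\operatorname{tr}X$ and determine $\theta$ from $X$. Thus $\varrho$ is convex and finite near $0$, and hence continuous at $0$. Eliminating $\theta$ leaves $n$ equations on $X$. By Fact 5, the minimum is attained at some $X=UU^T$ with $U\in\mathbb R^{n\times s}$.

*Perturbation.* Write $u=(U,\theta)\in\mathbb R^p$. For $\mu\in\mathbb R^r$, let $q=(q_1,\dots,q_N)$ be the gradient in $(u,\mu)$ of
$$\theta+\mu^Th(UU^T,\theta).$$
Call $w=(a,\beta)\in\mathbb R^p\times\mathbb R^r$ *good* if $\beta$ is a regular value of $u\mapsto h(UU^T,\theta)$. By Sard's theorem, almost every $w$ is good.

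For small good $w$, minimize $\theta-a^Tu$ subject to $h(UU^T,\theta)=\beta$. A minimizer exists and has a Lagrange multiplier $\mu$, which means $q(u,\mu)=w$. Its last coordinate $\theta_w$ equals $\varrho(\beta)+O(\|a\|)$. So $\theta_w\to\rho$ as $w\to0$.

*An integer relation.* The polynomials $q_1,\dots,q_p$ have degree at most $1$ in $u$ and at most $1$ in $\mu$. The other $r$ have degree at most $2$ in $u$ and do not involve $\mu$. Each has integer coefficients whose absolute values sum to at most $H=8n^22^b$.

Consider the products $q^\alpha\theta^j$ with $0\le j<E$ and
$$\sum_{i\le p}\alpha_i+2\sum_{i>p}\alpha_i\le T .$$
The number of such $\alpha$ is at least the volume $T^N/(2^rN!)$ of the corresponding simplex. So there are at least $6T^N/(p!\,r!)$ products.

Each product has degree at most $T$ in $\mu$ and at most $T+E$ in $u$. Since $E\ge N$, the number of monomials they involve is at most
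$$\binom{T+r}{r}\binom{T+E+p}{p}\le\frac{(T+E+N)^N}{p!\,r!}\le\frac{3T^N}{p!\,r!}.$$
Their coefficients are at most $H^T$ in absolute value, and there are at most $E(T+1)^N\le4^T$ products. By Fact 6 there is a nonzero integer polynomial $\Psi(w,\theta)$, with coefficients at most $(4H)^T$ in absolute value, such that $\Psi(q(u,\mu),\theta)$ vanishes identically.

*Passing to the limit.* We have $\Psi(w,\theta_w)=0$ for all small good $w$. Let $\Psi_d$ be the nonzero homogeneous part of $\Psi$ of lowest degree $d$ in $w$. By Fubini's theorem, for almost every $w$ there are $\varepsilon_i\downarrow0$ with $\varepsilon_iw$ good. Divide $\Psi(\varepsilon_iw,\theta_{\varepsilon_iw})=0$ by $\varepsilon_i^d$ and let $i\to\infty$. This gives $\Psi_d(w,\rho)=0$ for almost every $w$, hence for all $w$.

The coefficient of some monomial $w^\alpha$ in $\Psi_d$ is therefore a nonzero integer polynomial in $\theta$ with root $\rho$. Cauchy's root bound gives $1/|\rho|\le1+(4H)^T$. Thus $2^L\le(8H)^T\le2^{L^*}$. □

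**Algorithm.**

*Step 1.* Set $t:=0$ and compute a $\Lambda^{-1}$-approximation of $\sigma_0$.

*Step 2.* Set $t:=t+1$. Apply Lemma 2 to the approximation of $\sigma_{t-1}$ to obtain $G_t$. This defines the exact state $\sigma_t=\sigma_{t-1}\cdot(G_t,\zeta)$. Let $d=d(t)$ be the largest power of two dividing $t$. Compute $W=G_{t-d+1}\cdots G_t$ and $\tau=\zeta^d$ exactly.

*Step 3.* If $d<t$, read a $\Lambda^{-18d}$-approximation of $\sigma_{t-d}$ from the stored one. Apply Lemma 3 with $\Gamma=\Lambda^d$, store the resulting $\Lambda^{-10d}$-approximation of $\sigma_t$, and go to Step 2.

*Step 4.* Here $d=t$. Compute a $2^{-b}\Lambda^{-18t}$-approximation of $\sigma_0$. Apply Lemma 3 with $\Gamma=\Lambda^t$, and store the resulting $2^{-b}\Lambda^{-10t}$-approximation of $\sigma_t$. From it compute symmetric $\tilde S$ and $\tilde X$ within $\xi=\tau/(100n2^b)$ of the matrices $S$ and $X$ of Theorem 1. Use Fact 3(a) with $\Gamma=\Lambda^{4t}$ for the following tests.

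- If $\tilde S-\frac32\tau I$ is accepted, output $D(y)$ with $y_i=(\tilde S_{ii}-\tau)/(2m_{ii})$, and stop.
- If $\tilde X-\frac32\tau I$ is accepted, put $\tilde Y=\tilde X-\tau I$ and $z_i=(M\tilde Y)_{ii}/m_{ii}$. Output $Y=\tilde Y-D(z)$, report $\rho<0$, and stop.

*Step 5.* If $\delta t\ge L^*+\log_2(8n)$, report $\rho=0$ and stop. Otherwise go to Step 2.

**Comments on the algorithm.**

(1) In Step 3, $t-d$ is a positive multiple of $2d$. The stored approximation of $\sigma_{t-d}$ thus has error at most $\Lambda^{-20d}$, which leaves room to cut its digits. By induction, every stored approximation has the stated accuracy and every $\sigma_t$ is centered.

(2) At time $t$ we form and keep the product of the last $2^i$ matrices for each $2^i\le d$. Each new product is one multiplication of two kept products. Its entries have $O(2^i\log n)$ digits.

(3) The accuracy $\xi$ is attainable in Step 4. Indeed $\|W\|_2,\|W^{-1}\|_2\le\Lambda^t$ and $\tau\ge\Lambda^{-t}$, so the errors can be kept below $2^{1-b}\Lambda^{-8t}\le\xi$.

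**Theorem 3.** Suppose $\rho\neq0$. If $\rho>0$, the algorithm returns a positive diagonal $D$ with $DM$ positive definite. If $\rho<0$, it returns a positive definite $Y$ such that $MY$ has zero diagonal. It uses
$$\tilde O\big(n^{\omega+1}b+n^{(\omega+5)/2}L\big)$$
bit operations.

**Proof.** We first show that any output of Step 4 is correct, whatever $\rho$ is.

If $\tilde S-\frac32\tau I$ is accepted, then $\tilde S\succeq\frac54\tau I$, so $S-\tau I\succeq\frac15\tau I$. By Theorem 1, $S-\tau I=A(y^*)$ for some $y^*$. Comparing diagonals gives $|y_i-y_i^*|\le\xi/2$. Therefore $\|A(y)-A(y^*)\|_2\le n2^b\xi=\tau/100$. So $A(y)\succ0$, and its diagonal shows that $y>0$.

If $\tilde X-\frac32\tau I$ is accepted, then likewise $X-\tau I\succeq\frac15\tau I$. Since $M(X-\tau I)$ has zero diagonal, $|z_i|\le n2^b\xi$. Hence $\|Y-(X-\tau I)\|_2\le\tau/50$ and $Y\succ0$. The choice of $z$ makes the diagonal of $MY$ zero.

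Now let $K$ be the least power of two with $\delta K\ge L+\log_2(8n)$. Then $\zeta^{2K}\le2^{-L}/(8n)$. By Theorem 1, one of the two tests accepts at $t=K$, unless the algorithm has already stopped. By Theorem 2, Step 5 cannot stop it earlier. Note that $K=O((\sqrt n/k)(L+\log n))$.

Lemma 2 costs $\tilde O(k^2n^3)\le\tilde O(n^{\omega+1})$ for each $t$. The remaining work at time $t$ is $\tilde O(n^{\omega+1}d(t))$, plus $\tilde O(n^{\omega+1}b)$ in Step 1 and whenever $t$ is a power of two. Since
$$\sum_{t\le K}d(t)=O(K\log 2K),$$
the total is $\tilde O(n^{\omega+1}(b+K))$. Substituting the values of $K$ and $k$ gives the bound. □

**Theorem 4.** For every integer $M$ with positive diagonal and $|m_{ij}|\le2^b$, the algorithm determines the sign of $\rho$ in $n^{n/2}2^{O(n)}\tilde O(b)$ bit operations.

**Proof.** For $\rho\ne0$, combine Theorems 2 and 3.

For $\rho=0$, neither test can accept, because the outputs of Step 4 are correct. So Step 5 stops the algorithm, with the correct report, at some $t=O(\sqrt n\,L^*)$. The count in the proof of Theorem 3 gives $\tilde O(n^{O(1)}L^*)$ bit operations. □

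**Summary.** The algorithm stops on every input. When $\rho\ne0$ it returns a rational certificate, at a cost nearly linear in $b+L$. That cost is $\tilde O(n^{3.63}(b+L))$ with [12], and $\tilde O(n^4(b+L))$ with ordinary matrix multiplication. When $\rho=0$ it gives the correct answer but no short certificate, and our bound is exponential in $n$.

## 4. Examples

**Example 1.** For positive integers $x$ and $a$, let
$$M=\begin{pmatrix}x&a&0\\0&x&a\\a&0&x\end{pmatrix}.$$
The matrix $(M+M^T)/(2x)$ lies in $\mathcal A$, has trace $3$, and has smallest eigenvalue $1-a/(2x)$. In Fact 1, take $X$ with diagonal entries $1$ and all other entries $-1/2$. It is feasible with $\theta=1-a/(2x)$. Hence $\rho=1-a/(2x)$.

For $a=2x$ the matrix is nonsingular and has positive principal minors, yet $\rho=0$. It is covered by Theorem 4 and by neither termination theorem of [2].

**Example 2.** Let $b\ge2$. Let $M$ have ones on the diagonal, $2^b$ just above it, and zeros elsewhere.

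If $A(y)\succ0$, its $2\times2$ principal minors give $y_{i+1}>4^{b-1}y_i$. So $\rho<n\,4^{-(b-1)(n-1)}$. On the other hand, $y_i=4^{(b+1)(i-1)}$ gives $A(y)\succeq D(y)\succeq I$. So $\rho\ge\frac12\,4^{-(b+1)(n-1)}$.

Thus $L=\Theta(nb)$, and writing the entries of any valid $D$ as fractions takes $\Omega(L)$ digits. In particular, $L$ exceeds $n$ already for matrices with small entries.

We have not run numerical experiments.

## 5. Extending the Algorithm

The special form of the $A_i$ enters Theorem 3 only through (1), the dimension of $\mathcal A$, the final rounding and the cutoff in Step 5. The linear dependence on the precision therefore holds more generally.

**Theorem 5.** Let $\mathcal A$ be spanned by linearly independent symmetric integer matrices of order $n$, with entries at most $2^b$ in absolute value. Let $L\ge1$, and suppose that $\mathcal A$ or $\mathcal A^\perp$ contains a $Y$ with $\operatorname{tr}Y=n$ and $Y\succeq2^{-L}I$. Then a rational positive definite matrix in that space can be found in $n^{O(1)}\tilde O(b+L)$ bit operations, without knowledge of $L$.

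**Proof.** Theorem 1 and Lemma 1 do not use the dimension of the subspace. That dimension is at most $n^2$, so Lemmas 2 and 3 hold with costs larger by a factor $n^{O(1)}$.

The Gram matrix of the given basis is integral and has determinant at least $1$. Its eigenvalues therefore lie between $2^{-n^{O(1)}b}$ and $2^{n^{O(1)}b}$, which replaces (1).

In Step 4, output the orthogonal projection of $\tilde S-\tau I$ onto $\mathcal A$, or of $\tilde X-\tau I$ onto $\mathcal A^\perp$, computed in exact rational arithmetic. This matrix is within $\xi$ of $S-\tau I$ or $X-\tau I$, respectively, so it is positive definite. Omit Step 5. The rest of the proof of Theorem 3 is unchanged. □

For diagonal matrices this covers a system of $n$ strict homogeneous linear inequalities, with independent columns and integer coefficients of $b$ digits. If the system is solvable, Cramer's rule gives $L\le n^{O(1)}b$. Stopping after the corresponding number of steps decides solvability in $n^{O(1)}\tilde O(b)$ bit operations.
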